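# Loss-Driven Adaptation Can Beat Optimal Static Replication under Random Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a content delivery network whose $m$ small servers each store $d$ contents and serve one request at a time. Leconte, Lelarge and Massoulié optimized the numbers of replicas in this network, the replicas being placed uniformly at random. They proposed to reach this optimum by copying a content whenever a request for it is lost. We ask whether that scheme really ends up at the static optimum.

We take popularities bounded away from zero and infinity, a fixed load $\rho<1$, and $d\to\infty$ with $(\ln d)^3\le\ln m\le d^{1/10}$. For randomly placed replications with $\Theta(d)$ copies of each content, we prove that loss rates are asymptotically log-normal around their mean-field values. Their average is asymptotically at least the mean-field optimum $\gamma^\circ$. We then analyze adaptation with random eviction, from a nearly uniform replication and over polylogarithmically many losses per content. Its loss rate is asymptotic to $\gamma^\circ\rho^{-1/2}e^{-\sigma^2/2}$, up to a lattice correction of relative size below $10^{-11}$ when $\rho\ge1/2$. Here $\sigma^2$ is an explicit multiple of the variance of the popularities. When this variance is large, adaptation beats all these static replications by a large factor.

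## I. Introduction

A content delivery network (CDN) can relieve its data center by storing contents on many cheap devices near the users. A request is lost to the data center when every device holding the content is busy. The operator must decide how many replicas each content receives.

Leconte, Lelarge and Massoulié [1] gave two solutions. The static one optimizes a heuristic mean-field formula for the loss rates and places the resulting replicas at random. The adaptive one, in its version called RANDOM, copies a content at each of its losses and evicts a replica of a random available content. It was designed to reach the static optimum without knowing the popularities. In the simulations of [1] it did better than the static solution, which was attributed to the finite size of the system.

In this paper, we ask whether this advantage survives in the limit. In other words, do losses carry useful information that popularities do not? We find that they do. Random placement makes the loads of the servers differ by order $d^{-1/2}$. The loss rate of a content is essentially a product of $\Theta(d)$ such loads, so these differences never average out. RANDOM moves replicas to the contents whose servers happen to be loaded, and so replaces an arithmetic mean of loss rates by a geometric mean. In return, it pays for its own oscillations.

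We make two contributions, both for bounded popularities and in the regime (1) below.

First, we find the limiting law of the loss rate of a content under random placement with $\Theta(d)$ replicas per content, including the constant factor (Theorem 1). It follows that no such replication improves asymptotically on the mean-field optimum $\gamma^\circ$.

Second, we compute the loss rate of RANDOM, from a nearly uniform start and over a polylogarithmic number of losses per content (Theorem 2). Up to a lattice correction, it is $\gamma^\circ$ times
$$\rho^{-1/2}\exp\left(-\frac{(1-\rho)^2}{2\rho}\,\frac{\operatorname{Var}\lambda}{\overline\lambda}\right),$$
where $\overline\lambda$ and $\operatorname{Var}\lambda$ are the mean and variance of the popularities. The first factor is the cost of the oscillations, and the second is the gain from reacting to the placement. Both theorems concern the actual Markov process, with no assumption of independence or of separation of timescales.

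Section II discusses earlier work and Section III sets up the model. Section IV treats static replication and Section V treats the adaptive scheme.

## II. Related Work

The model, the mean-field formula and the RANDOM rule come from [1]. The formula is supported there by simulation, and the rule by a fluid argument; quantifying the oscillations is left open. We know of no earlier proof of the formula, and of no rigorous analysis of the rule.

Placement in loss networks was studied in [2], [3] when ongoing requests may be reassigned. Mukhopadhyay, Hegde and Lelarge [4] analyze the random matching used here. They prove fluid-scale optimality for a fixed catalog, which does not determine loss rates once these are small. For sparse compatibility graphs, [5] gives lower bounds on queue lengths, and [6] finds sharp degree thresholds for static matching.

Moharir et al. [7] show that adaptive placement can beat policies that learn the demand and then fix the placement. In our comparison the static policy knows the demand exactly, and the adaptive one acts only at exponentially rare losses. Ioannidis and Yeh [8] give adaptive algorithms that approximate the best static placement in cache networks where servers are never busy.

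Our tools include monotone couplings and second-class particles [9], the cavity idea of freezing a vertex of a tree [10], and switchings [11]. Discrete Gaussian stationary laws for exponential jump rates are familiar from growth models [12].

## III. Edge-Assisted CDN Model

There are $m$ servers and $n$ contents. A *placement* is a simple bipartite graph in which each server has degree $d$. We write $c\in s$ if server $s$ stores content $c$. The degree $D_c$ is the number of replicas of $c$. A bar denotes an average over contents or servers, so that $\overline D=md/n$.

Requests for $c$ form a Poisson process of rate $\lambda_c$. Each occupies a uniformly chosen idle server storing $c$ for an exponential time of mean one, and is lost if there is no such server. Let $Z_c$ be the number of idle servers storing $c$, and call $c$ *available* if $Z_c>0$. In steady state, $\gamma_c=\lambda_c\mathbb P(Z_c=0)$ is the loss rate of $c$, and $\rho_s$ is the probability that $s$ is busy. By Little's law, $\sum_s\rho_s=\sum_c(\lambda_c-\gamma_c)$.

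Throughout, the load $\rho=n\overline\lambda/m\in(0,1)$ and the bounds $0<\lambda_-\le\lambda_+$ are fixed, and
$$\lambda_-\le\lambda_c\le\lambda_+,\qquad d\to\infty,\qquad(\ln d)^3\le\ln m\le d^{1/10}.\tag{1}$$
Thus $n=\Theta(m)$. Put $\theta=\rho/(1-\rho)$ and $h=\ln(1/\rho)$.

A *replication* is a deterministic sequence $(D_c)$ with sum $md$ and with $D_c=\Theta(d)$ uniformly in $c$. Its *random placement* is uniform among placements with these degrees. Implicit constants, and constants named $C$, depend only on the fixed quantities in the hypotheses. "W.h.p." means with probability tending to one.

Although [1] describes the network as reversible, it is not so in general. Kolmogorov's criterion fails for two servers with one shared content and two private contents of unequal popularity. We use monotonicity instead.

An idle server $s$ turns busy at rate $\sum_{c\in s}a_{cs}$, where
$$a_{cs}=\frac{\lambda_c}{1+Z_{c\setminus s}}$$
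and $Z_{c\setminus s}$ counts the idle servers of $c$ other than $s$. This rate increases with the busy set. Hence raising such rates, or enlarging the initial busy set, makes the whole busy-set process stochastically larger [9, Theorem III.1.5].

We often *freeze* servers. A server frozen idle accepts requests and stays idle. Freezing a server busy amounts to deleting it.

**Lemma 1.** The following hold, also in the presence of frozen servers.

1. Two copies of a network can be coupled to agree from time $t$ on, except with probability $me^{-t}$.
2. Two networks with different edges can be coupled so that the number of disagreeing servers grows only when a request uses an edge missing from the other network, and then by at most two. In steady state, $\sum_s|\rho_s-\rho'_s|$ is at most twice the rate of such requests.
3. Let $X^0$ be the stationary busy set when the requests for $c$ are removed. The true stationary busy set can be realized as $X^0$ plus at most $N$ servers, where $N\sim\mathrm{Poisson}(\lambda_c)$ is independent of $X^0$. The same holds at time $t$ for two copies of a $D$-server network with ordered initial states, with $N\sim\mathrm{Bin}(D,e^{-t})$.

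*Proof.* Give each request a uniform ranking of the servers, and let it take the best-ranked idle server holding its content. Use common requests, rankings and completion clocks.

Suppose the two networks treat a request differently, and let $s$ be the best-ranked server chosen. If its edge is common to both networks, then $s$ was busy in the other one. The disagreement at $s$ then disappears, and at most one appears. Each disagreement is also erased at rate one. This proves 1 and 2.

For 3, mark the extra busy servers with tokens that have independent exponential lifetimes. A token is created by each request for $c$, or by each initial disagreement. When the lower network occupies a marked server, the token moves to the server chosen by the upper network. It is discarded if no server turns busy there. Take for $N$ the number of unexpired lifetimes. ∎

## IV. The Loss Rate of a Content

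In this section, we determine the loss rates under a fixed random placement. Define
$$F(\lambda,D)=\frac{\lambda\,((1-\rho)D)^{\lambda/\theta}}{\Gamma(1+\lambda/\theta)},\qquad g(\lambda,D)=F(\lambda,D)\,\rho^De^{-(1-\rho)D/d}.$$
The function $g$ is asymptotic to the approximation in [1, Eq. (2)], once a spurious factor involving Euler's constant is removed from the latter. Equalizing $g(\lambda_c,D_c)$ over real numbers $D_c$ gives, asymptotically, the *mean-field optimum*
$$\gamma^\circ=\prod_c g(\lambda_c,\overline D)^{1/n}=\rho^{\overline D}e^{O(\ln d)}.$$

**Theorem 1.** Assume (1), and consider the random placement of any replication with $D_c=\Theta(d)$.

1. Uniformly in $c$, the Lévy distance between the law of $\ln(\gamma_c/g(\lambda_c,D_c))$ and $\mathcal N(-\sigma_c^2/2,\sigma_c^2)$ tends to zero, where
$$\sigma_c^2=\frac{D_c}{\theta^2}\Big(\frac1m\sum_j\frac{\lambda_j^2}{D_j}-\frac{\rho^2}{d}\Big).$$
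2. W.h.p., $\overline\gamma\ge(1-o(1))\gamma^\circ$.

So $g$ is the mean of the limiting log-normal law. By Cauchy–Schwarz, $\sigma_c=0$ exactly for proportional replication, which is the case displayed in the accuracy tests of [1].

### A. The Traffic Offered to a Server

Set
$$\eta=d^{-2/5},\qquad\eta'=\frac{\eta}{\ln d},\qquad R=\lceil(\ln d)^{3/2}\rceil,\qquad W_s=\sum_{c\in s}\frac{\lambda_c}{D_c}.$$
Then $d^{O(R)}=m^{o(1)}$, while $e^{-\Omega(R)}$ is smaller than every negative power of $d$.

A placement is *regular* if its degrees are $\Theta(d)$, every server has $\rho-\eta\le W_s\le\rho+\eta'$, and every ball of radius $10R$ contains at most one cycle. A vertex is *clean* if its ball of radius $10R$ is a tree.

Suppose a server turns busy at a stationary random rate $b(t)$ that it does not influence. Its idle probability is $y=\int_0^\infty e^{-t}\,\mathbb E\exp(-\int_0^tb)\,dt$. For $A\ge0$ we have $0\le\mathbb Ee^{-A}-e^{-\mathbb EA}\le\frac12\operatorname{Var}A$. Therefore
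$$0\le y-\frac1{1+\mathbb Eb}\le\operatorname{Var}b.\tag{2}$$

The *branch* of an edge $(j,s)$ has $s$ at level 0 and the other servers of $j$ at level 1. Their other contents lead to level 2, and so on up to level $R$. When the branch is a tree, we run it as a separate stationary network, with $s$ frozen and all of level $R$ frozen in a common state. This gives four boundary conditions.

**Lemma 2.** Let the branch of $(j,s)$ be a tree with content degrees $\Theta(d)$, and with $\rho-2\eta\le W_v\le\rho+2\eta'$ at levels $1,\dots,R-1$. There is a number $u_{js}$ such that, under all four boundary conditions,
$$\mathbb Ea_{js}=u_{js}+O(d^{-3}),\qquad\operatorname{Var}a_{js}=O(d^{-3}),\qquad\mathbb P(a_{js}>C/d)\le e^{-\Omega(d)},$$
$$u_{js}=\frac{(1+O(1/d))\lambda_j}{\mathbb EZ_{j\setminus s}},\qquad-O(\eta)\le\frac{(1-\rho)D_ju_{js}}{\lambda_j}-1\le O(\eta').$$

*Proof.* Write $y_v$ for idle probabilities, and let $\rho_1=(1+\rho)/2$. In Steps 1 and 2 we allow one further frozen server.

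*Step 1: a rough bound.* Raise to $\lambda_+$ the rate that each server receives from its parent content. Each server is then driven only by its descendants, and siblings are independent. Let $x_k$ be the largest $1/y_v$ among unfrozen servers of level $k$. Since $\mathbb E[1/(1+\mathrm{Bin}(D-2,y))]\le1/((D-1)y)$, (2) gives
$$x_k\le1+\lambda_++\rho_1x_{k+1},\qquad x_{R-1}=O(d).$$
Hence $y_v=\Omega(1)$ for unfrozen servers up to level $4R/5$. By monotonicity, this also holds in the original branch.

*Step 2: concentration.* Take an edge $(i,v)$ with $v$ at level at most $3R/4$, and put $Z=Z_{i\setminus v}$ and $a=a_{iv}$. Without the requests for $i$, the servers of $i$ are independent. By Lemma 1(3), $Z$ differs from a sum of independent Bernoulli variables by at most a Poisson variable of bounded mean.

Thus $\operatorname{Var}Z=O(d)$ and $\mathbb P(|Z-\mathbb EZ|>x)\le Ce^{-\Omega(x^2/d)}$. Also $\mathbb EZ=\Omega(d)$ by Step 1. It follows that
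$$\mathbb Ea=\frac{(1+O(1/d))\lambda_i}{\mathbb EZ},\qquad\operatorname{Var}a=O(d^{-3}),\qquad\mathbb P(a>C/d)\le e^{-\Omega(d)}.$$
For two such networks that are ordered, a monotone coupling and the choice $x=d^{3/4}$ give
$$|\mathbb Ea-\mathbb Ea'|\le(1+o(1))\lambda_i\frac{|\mathbb EZ-\mathbb EZ'|}{\mathbb EZ\,\mathbb EZ'}+e^{-\Omega(\sqrt d)}.\tag{3}$$

*Step 3: freezing $v$.* When $v$ is frozen, the processes $a_{iv}$, $i\in v$, are independent. When it is frozen idle, it takes requests for $i$ at rate $O(1/d)$. Apply Lemma 1(2) to the part of the tree attached through $i$. Changing the frozen state of $v$ changes $\mathbb EZ$ by $O(1/d)$, and hence $\mathbb Ea$ by $O(d^{-3})$.

The rate seen by an unfrozen $v$ lies between the rates of the two frozen versions. These have variance $O(d^{-2})$, so (2) yields
$$1/y_v=1+\sum_{i\in v}\mathbb Ea_{iv}+O(d^{-2}).\tag{4}$$

*Step 4: two contractions.* By (4) and Step 2, $1/y_v-1$ lies, up to $O(1/d)$, between the extreme values of $W_v/y_{v'}$ over unfrozen servers $v'$ sharing a content with $v$.

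Let $p_k$ be the largest positive part of $1/y_v-1/(1-\rho)$ at levels $1,\dots,k$. Then $p_k\le\rho_1p_{k+1}+O(\eta')$. Negative parts satisfy the same inequality with $\eta$ in place of $\eta'$. Up to level $R/2$ we obtain
$$-O(\eta)\le\frac1{y_v}-\frac1{1-\rho}\le O(\eta').$$

Now change the frozen state of level $R$, and let $q_k$ be the largest change of $y_v$ at levels $1,\dots,k$. For $k\le R/2-1$, (3), (4) and the last estimate give
$$q_k\le(1+o(1))(1-\rho)^2\frac{\rho\,q_{k+1}}{(1-\rho)^2}+O(d^{-2}).$$
So $q_1=O(d^{-2})$, and by (3) the change of $\mathbb Ea_{js}$ is $O(d^{-3})$. Step 3 covers a change in the state of $s$. Take for $u_{js}$ the mean under the all-busy condition. ∎

### B. A Product Formula

For a clean content $c$ of a regular placement and a server $s\ni c$, put
$$\theta_{sc}=\sum_{j\in s,\ j\ne c}u_{js}=\theta+O(\eta),\qquad r_{sc}=\frac{\theta_{sc}}{1+\theta_{sc}}=\rho+O(\eta).$$

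**Proposition 3.** For such $c$ and $s$,
$$\rho_s=r_{sc}+(1-\rho)\lambda_c/D_c+O(\eta/d),\tag{5}$$
$$\gamma_c=(1+O(d^{-1/3}))F(\lambda_c,D_c)\prod_{s\ni c}r_{sc}=(1+O(d^{-1/3}))F(\lambda_c,D_c)\,e^{-\lambda_c/\theta}\prod_{s\ni c}\rho_s.\tag{6}$$

*Proof.* Bound the $d$ branches at $s$ by their all-idle and all-busy versions. Lemma 2 and (2) give $\rho_s/(1-\rho_s)=\theta_{sc}+u_{cs}+O(d^{-2})$. This proves (5), and with it the equivalence of the two forms in (6). We prove the first form in three steps.

*Step 1: Poisson offers.* Consider only the servers of $c$. Besides the requests for $c$, let server $s$ receive private requests, called *offers*, at Poisson rate $\theta_{sc}$. Call this network the *star*, and let $p$ be its stationary probability that $Z_c=0$.

An idle server turns busy at rate $\theta_{sc}+\lambda_c/Z_c$. This lies between two rates of the form $\theta_{sc}(1+x/Z_c)$, with $x=\lambda_c/\theta\pm O(\eta)$. Those rates are reversible: by detailed balance, an idle set $I$ has weight $\binom{|I|+x}{|I|}^{-1}\prod_{s\in I}\theta_{sc}^{-1}$. Their probability of $Z_c=0$ is therefore
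$$\prod_{s\ni c}r_{sc}\Big/\mathbb E\left[\binom{Z^0+x}{Z^0}^{-1}\right],\tag{7}$$
where $Z^0$ is a sum of independent $\mathrm{Bernoulli}(1-r_{sc})$ variables.

Except with probability $e^{-\Omega(d\eta^2)}$, we have $Z^0=(1-\rho+O(\eta))D_c$. The binomial coefficient is at least one, and $\binom{z+x}{z}=(1+O(1/z))z^x/\Gamma(1+x)$. Hence
$$\lambda_cp=(1+O(\eta\ln d))F(\lambda_c,D_c)\prod_{s\ni c}r_{sc}.$$
The same weights give $\mathbb P(Z_c\le k)\le(Cd)^kp$.

*Step 2: a short window.* Let $t_0=4\ln d$. Let $p_0\le p\le p_1$ be the probabilities that $Z_c(t_0)=0$ when the star starts all idle and all busy. Lemma 1(3), with $N\sim\mathrm{Bin}(D_c,d^{-4})$, gives
$$p_1-p_0\le p\,\mathbb E[(Cd)^N;N\ge1]=O(d^{-2})p.$$
Deleting a nonempty set $B$ of servers multiplies (7) by at most $C^{|B|}$, because the denominator increases. By the same argument, the reduced star has $Z_c(t_0)=0$ with probability at most $C^{|B|}p$ from any initial state.

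*Step 3: the true offers.* Replace the branches $(j,s)$ with $s\ni c$ and $j\ne c$ by their all-busy versions, and start the servers of $c$ busy. This bounds $\mathbb P(Z_c(t_0)=0)$ from above. The all-idle versions bound it from below.

In either case, the servers receive independent offer processes with stationary random intensities $b=\sum_{j\ne c}a_{js}$. The mean of $b$ is $\beta=\theta_{sc}+O(d^{-2})$. Changing the rates of the star by $O(d^{-2})$ changes $\prod r_{sc}$ only by a factor $1+O(1/d)$.

Relative to a Poisson process of rate $\beta$ on $[0,t_0]$, the offers at one server have density
$$L(t_1,\dots,t_k)=\mathbb E\Big[\prod_{i=1}^k\frac{b(t_i)}\beta\,\exp\Big(-\int_0^{t_0}(b-\beta)\Big)\Big].$$
We have $b=\Omega(1)$ surely and $\operatorname{Var}b=O(d^{-2})$. Jensen's inequality gives $L\ge e^{-O(k/d^2)}$. So the law of the offers is at least $e^{-O(t_0/d^2)}$ times a Poisson law of rate $\beta-O(d^{-2})$. Multiplying over the servers proves the lower bound in (6). The bound on $L$ also shows that $k>d^{1/4}$ has probability $O(d^{-7/4})$.

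For $k\le d^{1/4}$, put $z=k/\beta+t_0$. The inequality $1+x\le e^x$, convexity and stationarity give
$$L\le\max_\pm\mathbb Ee^{\pm z(b-\beta)}=1+O(z^2/d^2)=1+O(d^{-3/2}).$$
Here we used the independence of the $a_{js}$, with their variance and tail bounds.

Finally, sum over the set $B$ of servers receiving more than $d^{1/4}$ offers, and freeze these busy. Up to a factor $1+O(d^{-1/2})$, the probability is at most
$$p_1+p\sum_{B\ne\emptyset}(Cd^{-7/4})^{|B|}=(1+O(d^{-3/4}))p.$$
This proves the upper bound. ∎

We also need rough bounds that hold for every content.

**Lemma 4.** There is a constant $\varepsilon>0$ such that, for a regular placement in steady state, all $c\ne c'$ and all $t\ge0$,
$$\mathbb P(Z_c=0)\le\rho^{D_c}e^{O(d\eta')},\qquad\mathbb P(Z_c\le3\varepsilon d)\le e^{-\Omega(d)},$$
$$\mathbb P(Z_c(0)=0,\ Z_{c'}(t)\le3\varepsilon d)\le\rho^{D_c}e^{-\Omega(d)}.$$
In particular, $\sum_c\gamma_c\le e^{-\Omega(d)}$, and every edge carries requests at rate $O(1/d)$.

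*Proof.* Deleting at most two servers makes the balls of radius $2R+1$ around $c$ and $c'$ disjoint trees. This changes each $W_s$ by $O(1/d)$. Freeze the boundaries of the trees busy. The resulting upper process is independent across the two trees.

Without the requests for $c$, its servers are independent. Each is busy with probability at most $\rho+O(\eta')$, by (2) and Lemma 2. For $0<z\le(1-\rho)/2$, Lemma 1(3) and Markov's inequality give
$$\mathbb P(Z_c\le k)\le z^{-k}(\rho+O(\eta')+z)^{D_c-2}e^{\lambda_c/z}.$$
The same holds for $c'$. Take $z=\eta'$ for $k=0$, and $z=(1-\rho)/2$ for $k=3\varepsilon d$ with $\varepsilon$ small. ∎

### C. Random Placements

We view a placement as a pairing of labeled half-edges.

**Lemma 5.** A random placement has the following properties.

1. Reveal successively the partners of $m^{o(1)}$ half-edges. The answers have density at most $1+m^{-1+o(1)}$ relative to independent uniform half-edges of the opposite side.
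2. With probability $1-m^{-1+o(1)}$, the placement is regular, all servers have $|W_s-\rho|\le\eta'/2$, and a given vertex is clean.
3. W.h.p., for all $x\in\mathbb R^m$ simultaneously,
$$\sum_c\Big|\sum_{s\ni c}x_s-D_c\overline x\Big|\le C\sqrt{dm\|x\|_\infty\|x\|_1}.\tag{8}$$

*Proof.* Suppose $k$ pairs are revealed. An unrevealed pair $xy$ can be switched with another, $x'y'$, to give $xy'$ and $x'y$. Simplicity is preserved for $md-O(k+d^2)$ choices. Given $x$ and $y$, the result determines the switch. So $xy$ has conditional probability at most $1/(md-O(k+d^2))$, which proves 1.

Under independent sampling, $W_s$ is a sum of $d$ terms of size $O(1/d)$, with
$$\mathbb EW_s=\rho,\qquad\operatorname{Var}W_s=\frac1m\sum_j\frac{\lambda_j^2}{D_j}-\frac{\rho^2}d.\tag{9}$$
Hoeffding's inequality bounds $\mathbb P(|W_s-\rho|>\eta'/2)$ by $e^{-\Omega(d\eta'^2)}\le m^{-2}$.

Any $k=O(R)$ prescribed edges are present with probability at most $(Cd/m)^k$. So the expected number of cycles of length $O(R)$ is $m^{o(1)}$. A ball with two cycles contains a path on $O(R)$ vertices with two extra edges, and the expected number of these is $m^{-1+o(1)}$. Exploring the ball of a given vertex with part 1 completes the proof of 2.

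For 3, first allow all pairings. The number of edges between a server set $A$ and a content set $B$ is hypergeometric with $d|A|$ draws. It deviates from its mean by more than $C\sqrt{dm|A|}$ with probability at most $2e^{-2C^2m}$. Since $d^4=o(md)$, McKay's formula [11] gives the probability of simplicity as
$$\exp\Big(-\frac{md(d-1)\sum_cD_c(D_c-1)}{2(md)^2}+o(1)\Big)=e^{-O(d^2)}.$$
A union bound over $A$ and $B$ proves (8) for indicator vectors. For general $x$, integrate over the level sets of its positive and negative parts and apply Cauchy–Schwarz. ∎

### D. Proof of Theorem 1

The number $r_{sc}$ depends only on the branches leaving $s$ away from $c$. Fix one or two contents. By Lemma 5, their numbers $r_{sc}$ coincide with independent copies of one variable $r=\rho+O(\eta)$, except with probability $m^{-1+o(1)}$. The law of $r$ does not depend on the contents chosen. Events of probability $m^{-1+o(1)}$ are negligible in the moments below.

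Average (5) over all edges, and use Little's law and Lemma 4. This gives
$$\mathbb Er=\rho-\rho(1-\rho)/d+O(\eta/d).$$
Consequently $\zeta_j=D_j^{-1}\sum_{v\ni j}(r_{vj}-\rho)$ has $L^2$ norm $O(\eta/\sqrt d)$.

The true mean of $Z_{j\setminus s}$ is $\sum_{v\ni j,\,v\ne s}(1-\rho_v)$, and it lies between the means under the extreme boundary conditions. So Lemma 2 and (5) give
$$u_{js}=\frac{\lambda_j}{(1-\rho)D_j}\big(1+O(|\zeta_j|+1/d)\big).$$
For a uniformly chosen edge, it follows that $r_{sc}=\rho+(1-\rho)(W_s-\rho)$, with an $L^2$ error of $O(\eta^2)$. Thus $\operatorname{Var}r=(1-\rho)^2\operatorname{Var}W_s+o(1/d)$.

Since $\eta^3=o(1/d)$, expanding the logarithm and using (9) yields
$$D_c\operatorname{Var}(\ln r)=\sigma_c^2+o(1),$$
$$D_c\,\mathbb E\ln r=D_c\ln\rho-(1-\rho)D_c/d-\sigma_c^2/2+o(1).$$
Part 1 follows from (6) and Lindeberg's theorem, as the centered summands are $O(\eta)$.

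For part 2, write $g_c=g(\lambda_c,D_c)$ and $w_c=\min(g_c/\gamma^\circ,\sqrt n)$. We first show that $\overline w\ge1-o(1)$. We may assume $\overline w\le1$. Then at most $\sqrt n$ terms are truncated, and truncation changes averages of logarithms by $o(1)$.

Now $\ln(g_c/\gamma^\circ)=h(\overline D-D_c)+O(\ln d)$, and the positive part of the left side has average at most 2. As $\overline D-D_c$ has average zero, its absolute value has average $O(\ln d)$. Apart from the term $(\lambda/\theta)\ln D$, the function $\ln g$ is affine in $D$, with a slope independent of $\lambda$. Hence $\overline{\ln w}=o(1)$, and the claim follows from the inequality of arithmetic and geometric means.

Finally, for a fixed constant $A$,
$$\overline\gamma/\gamma^\circ\ge\frac1n\sum_cw_c\min(\gamma_c/g_c,A).$$
The truncated ratios have covariances $o(1)$ uniformly. By part 1, their means are arbitrarily close to one for large $A$ and $d$. No weight has more than an $O(n^{-1/2})$ share of the total. Chebyshev's inequality finishes the proof. ∎

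## V. The Performance of Adaptive Replication

At a loss for $c$, the RANDOM rule picks a uniform available content $c'$, the *victim*. It then replaces $c'$ by $c$ on a uniform idle server storing $c'$. Nothing happens if all servers are busy. This is the version of the rule whose eviction rates are analyzed in [1, Section V-A].

Put
$$\sigma^2=\frac{(1-\rho)^2}{\rho}\,\frac{\overline{\lambda^2}-\overline\lambda^2}{\overline\lambda}.$$
Let $\delta$ be the supremum over $\mu$ of the distance between $\mu$ and the mean of the law proportional to $e^{-(y-\mu)^2/2h}$ on $h\mathbb Z$. This mean increases with $\mu$ and equals $\mu$ on $(h/2)\mathbb Z$, so $\delta\le h/2$. For $\rho\ge1/2$, Poisson summation with $q=e^{-2\pi^2/h}$ gives
$$\delta\le\frac{4\pi\sum_{k\ge1}kq^{k^2}}{1-2\sum_{k\ge1}q^{k^2}}<10^{-11}.$$

**Theorem 2.** Assume (1). Start RANDOM in the steady state of a random placement $G_0$ with $D_c=\overline D+O(\ln d)$. Let $T=(\ln d)^K$ for a fixed $K>6$. Let $\gamma^{\rm ad}$ be the number of losses per content and per unit time during $[0,T/\gamma^\circ]$. Then w.h.p.
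$$\Big|\ln\frac{\gamma^{\rm ad}}{\gamma^\circ}-\frac{h-\sigma^2}2\Big|\le\delta+o(1).$$
In particular, suppose $\sigma^2-h-2\delta$ stays above a positive constant. Then w.h.p. RANDOM beats the random placement of any given replication with $D_c=\Theta(d)$, by a factor bounded away from one.

The initial replication may be the optimized one of [1]. It may also be the uniform one, which needs no knowledge of the popularities.

The proof has three parts. We show that the network returns to steady state between losses, that the loads seen by a content persist while replicas move, and that the numbers of replicas relax to an explicit law.

Define $Y_c(0)=\ln(\gamma_c(G_0)/\gamma^\circ)$ if $G_0$ is regular and $c$ is clean, and $Y_c(0)=0$ otherwise. Here $\sigma_c^2=\sigma^2+o(1)$ and $|Y_c(0)|=O(d)$. The coupling of Section IV-D, for one and for two contents, therefore gives
$$\mathbb EY_c(0)^2=O(\ln^2d),\qquad\overline{Y(0)}=-\sigma^2/2+o(1)\ \text{ w.h.p.}\tag{10}$$

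### A. Separation of Timescales

Call a placement *tame* if it is regular and all contents have $|D_c-\overline D|\le d\eta$. For a fixed tame placement in steady state,
$$\mathbb P\Big(Z_c(0)=0,\ \min_{c'\ne c,\ 0\le t\le d^2}Z_{c'}(t)<2\varepsilon d\Big)\le\gamma^\circ e^{-\Omega(d)}.\tag{11}$$
Indeed, on this event some $Z_{c'}$ is at most $3\varepsilon d$, either at time 0 or just before a request. Count these occurrences in expectation using Lemma 4, and note that $n=e^{o(d)}$.

Call a state *safe for $c$* if $Z_{c'}\ge\varepsilon d$ for all $c'\ne c$. In such a state only $c$ can be lost, $c$ cannot be evicted, and every server turns busy at rate $O(1)$. Compare the servers of $c$ with independent two-state chains. From any initial state, with or without adaptation, we get
$$\mathbb P(Z_c(t)=0,\ \text{safe for $c$ on }[0,t])\le e^{-\Omega(d\min(t,1))}.\tag{12}$$
The integral of this bound over $[0,d^2]$ is $O(1/d)$.

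We analyze a *resampled* process. A loss for $c$ outside an episode opens an *episode of $c$*, lasting one time unit. At its end, the server states are redrawn from the steady state of the current placement.

We observe $G_0$ and the episodes, but not the server states between episodes. We stop the clock during episodes and measure time in units of $1/\gamma^\circ$. Write $G_t$ for the placement at time $t$. From now on, cleanness refers to the graph of all edges used so far.

The following events are *accidents*:

- an episode of $c$ visits a state unsafe for $c$, or contains more than $d^{1/5}$ losses;
- the wait for an episode lasts until its conditional survival probability falls to $e^{-\sqrt d}$;
- some content or server undergoes more than $d^{1/4}$ evictions;
- $G_t$ is not tame, or more than $\sqrt m$ vertices are unclean;
- at time zero, (8) fails or $|\overline{Y(0)}+\sigma^2/2|>1$.

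Put $M=T\ln d$. Let $\tau$ be the earliest of $T$, the time of the $\lceil Mn\rceil$-th loss, and the first accident.

**Lemma 6.** Before $\tau$, episodes of $c$ have intensity
$$\ell_c(t)=(1+O(1/d))\,\gamma_c(G_t)/\gamma^\circ+O(e^{-\Omega(d)}).$$
The expected number of further losses in an episode, before any accident, is $O(1/d)$. W.h.p. there is no accident by time $\tau$. The true and resampled processes can be coupled to have, w.h.p., the same losses and evictions up to $\tau$.

*Proof.* In the first two parts we use the original time unit.

*Intensity.* Take a stationary run of a fixed tame placement. Let $p=\mathbb P(Z_c=0)$, and let $H_t$ be the event of no loss in $[0,t)$, which is certain for $t\le0$. The hazard rate of $c$ is $\lambda_c\mathbb P(H_t,Z_c(t)=0)/\mathbb P(H_t)$.

An interval of length $d^2$ contains a loss with probability $e^{-\Omega(d)}$. Since $\mathbb P(H_t)\ge e^{-\sqrt d}$, we get $\mathbb P(H_{t-d^2})\le(1+e^{-\Omega(d)})\mathbb P(H_t)$. By Lemma 1(1), the state is forgotten after time $d^2/2$, up to a negligible error $me^{-d^2/2}$. Up to this error, $\mathbb P(H_{t-d^2},Z_c(t)=0)=\mathbb P(H_{t-d^2})p$.

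We must subtract the runs with a loss in $[t-d^2,t)$. The first half of this interval contributes at most $e^{-\Omega(d)}p$. The second half contributes at most $\mathbb P(H_{t-d^2})$ times
$$\sum_{c'}\lambda_{c'}\int_0^{d^2}\mathbb P(Z_{c'}(0)=0,Z_c(u)=0)\,du\le O(p/d)+\gamma^\circ e^{-\Omega(d)},$$
by (11) and (12). This proves the formula for $\ell_c$.

*Episodes.* Follow the true process for time $d^{1/5}$ after an opening loss for $c$. By (12) and the strong Markov property, $k$ further losses occur before safety fails with probability at most $(C/d)^k$.

Compare this process with a continuation in which the placement is not changed. The waiting period starts in steady state and lasts at most $T/\gamma^\circ$. By (11), except with probability $e^{-\Omega(d)}$, the continuation keeps $Z_{c'}\ge2\varepsilon d$ for all $c'\ne c$.

Except with probability $e^{-\Omega(d^{1/4})}$, no content receives more than $d^{1/4}$ requests in the window. As long as only $O(d^{1/5})$ edges have changed, Lemma 1(2) keeps the two processes within $o(d)$ disagreements. So the true process stays safe and has at most $d^{1/5}$ losses, except with probability $e^{-\Omega(d^{1/5})}$.

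By (12) and Lemma 4, neither the true nor the resampled process has a loss during $[1,d^{1/5}]$, except with probability $e^{-\Omega(d)}$. Lemma 1(1) merges them in that interval, except with probability $e^{-\Omega(d^{1/5})}$. These errors, and the probability $e^{-\sqrt d}$ of a long wait, sum to $o(1)$ over $O(Mn)$ episodes.

*The placement.* At a loss in a safe state, a given content is evicted with probability $O(1/n)$. A given server is updated with probability at most $d/((n-1)\varepsilon d)=O(1/n)$. W.h.p., none of them is hit more than $d^{1/4}$ times. So no $W_s$ rises by more than $O(d^{-3/4})$.

By Lemma 4, a content with $D_c\ge\overline D+Cd\eta'$ has $\ell_c\le e^{-d\eta'}$ when $C$ is large. W.h.p., no such content opens an episode. Thus $|D_c-\overline D|=O(d\eta')$ and $W_s\ge\rho-O(\eta')$, which is well within the limits of tameness.

Each content receives at most $d$ new replicas, and each goes to a prescribed server with conditional probability $O(1/m)$. So any $k=O(R)$ prescribed edges are all used with probability at most $(Cd/m)^k$. The cycle counts of Lemma 5 therefore apply to the graph of all used edges. Accidents at time zero are excluded by Lemma 5 and (10). ∎

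### B. Persistence of the Server Loads

Let $L_c(t)$ count the episodes of $c$, and let $E_c(t)$ count the episodes whose first victim is $c$. The first victim is uniform among the $n-1$ contents other than the lost one. If the opening state is unsafe, we record a fictitious victim with this law.

**Lemma 7.** There are variables $\Xi_c\ge0$ with $\mathbb E\overline\Xi\le d^{-\Omega(1)}$ such that, for all $t<\tau$ at which $c$ is clean,
$$|\ln\ell_c(t)-Y_c(0)+h(L_c(t)-E_c(t))|\le\Xi_c.\tag{13}$$

*Proof.* Let $\tilde\rho_s(t)$ be the projection of $\rho_s(G_t)$ onto $[\rho-C\eta,\rho+C\eta]$. By Lemma 2 and (2), the projection has no effect at clean servers or at past and present servers of clean contents. Put
$$x_s(t)=\ln\frac{\tilde\rho_s(t)}{\tilde\rho_s(0)},\qquad X_c(t)=\sum_{s\ni c\text{ in }G_0}x_s(t).$$
Let $A_c$ count the changes to edges of $c$ before $\tau$. Let $S_c$ count those made at losses that do not open an episode. By (6) and Lemma 6, inequality (13) holds with
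$$\Xi_c=\sup_{t<\tau}|X_c(t)|+C(d^{-1/3}+\eta A_c+S_c).$$
We have $\overline A=O(M)$ and $\mathbb E\overline S=O(M/d)$. It remains to bound the supremum.

By Lemmas 1(2) and 4, an episode with $k$ losses changes the vector $(\rho_s)$ by $O(k/d)$ in $\ell^1$. Hence $\|x(t)\|_1=O(Mm/d)$, while $\|x(t)\|_\infty=O(\eta)$.

By Little's law, $\sum_s\rho_s(G_t)$ is constant up to $o(1)$. Linearizing the logarithm gives $\overline x(t)=O(\eta M/d)$. Now (8), applied to $G_0$, shows that
$$\overline{|X(t)|}=O(Md^{-1/5})\qquad\text{for every }t<\tau.$$

Split $[0,\tau)$ into $O(Md^{1/10})$ blocks, each with $O(nd^{-1/10})$ losses. Let $v_s$ be the oscillation of $x_s$ over one block. Then $\|v\|_\infty=O(\eta)$ and $d\,\overline v=O(d^{-1/10})$. Apply (8) to $v$. The oscillation of $X_c$ over the block is at most $O(d^{-1/10})$ plus a term whose average over $c$ is $O(d^{-1/5})$.

Sum these last terms, and the values $|X_c|$ at the starts of the blocks, over all blocks. The average of $\sup_t|X_c(t)|$ is then $O(M^2d^{-1/10})$, and $M$ is polylogarithmic in $d$. ∎

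Define $Y_c(t)$ to move up by $h$ at each jump of $E_c$, and down by $h$ at rate $e^{Y_c}$. Couple its downward jumps with those of $L_c$, so that they coincide at rate $\min(\ell_c,e^{Y_c})$.

**Lemma 8.** $\ \mathbb E\int_0^\tau\frac1n\sum_c|\ell_c-e^{Y_c}|\,dt\le d^{-\Omega(1)}$.

*Proof.* Choose a negative power $\alpha$ of $d$ with $\mathbb E\overline\Xi\le\alpha^2$. Let $\tilde L_c$ count the downward jumps of $Y_c$. Let $\tau_c$ be the first time at which $c$ is unclean, or $L_c\ne\tilde L_c$, or $|\ln\ell_c-Y_c|>\alpha$.

Before $\tau_c$ the integrand is $O(\alpha\ell_c)$, which contributes $O(\alpha M)$ in total. The integrand is also the rate at which $L_c$ and $\tilde L_c$ separate. With Lemma 7, this shows that $\mathbb P(\tau_c<\tau)$ has average $O(\alpha M)$.

The contribution of $c$ after $\tau_c$ is at most $\mathbb E[L_c(\tau)+\tilde L_c(\tau);\ \tau_c<\tau]$. For the $O(\sqrt m)$ contents that become unclean before $\tau$, the bound $L_c\le d$ makes the first term negligible.

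In the other cases, consider the last jump of $L_c$ made at intensity above one, and apply (13). Do the same for $\tilde L_c$, using the definition of $Y_c$. Each count is at most
$$1+(|Y_c(0)|+\Xi_c)/h+E_c(\tau)+P_c,$$
where $P_c$ counts the jumps made at intensity at most one.

The variable $P_c$ is dominated by $\mathrm{Poisson}(T)$, and $E_c(\tau)$ by a binomial variable of mean $O(M)$. By (10), all terms except $\Xi_c$ have polylogarithmic second moments. Cauchy–Schwarz and the bound on $\mathbb E\overline\Xi$ conclude the proof. ∎

### C. Proof of Theorem 2

*A stationary reference.* Given $G_0$, let $Y'_c$ be a stationary birth–death chain on $Y_c(0)+h\mathbb Z$. It moves down by $h$ at rate $e^{Y'_c}$, and up by $h$ at rate $\ell^*=e^{\mu+h/2}$. By detailed balance, its law is proportional to $e^{-(y-\mu)^2/2h}$, and $\mathbb Ee^{Y'_c}=\ell^*$.

Choose $\mu$ so that the means of the $Y'_c$ average to $\overline{Y(0)}$. By (10), w.h.p.
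$$|\ln\ell^*-(h-\sigma^2)/2|\le\delta+o(1).\tag{14}$$
All expectations below are restricted to $\tau>0$, where $\mu$ is bounded. We must show that $\ell=\frac1n\sum_c\ell_c$ is close to $\ell^*$ on time average.

Start the $Y'_c$ independently. Until $\tau$, couple the upward jumps of $Y'_c$ maximally with those of $Y_c$, and likewise the downward jumps. At most two of the $Y'_c$ jump at once.

For fixed $t$ and $f$, consider the martingales given by the conditional expectations of $f(Y'_c(t))$. The quadratic variation of their sum is at most twice the sum of their quadratic variations. So, given $G_0$, both $\overline{Y'}$ and $\overline{e^{Y'}}$ have variance $O(1/n)$ at each time. The drift of $\overline{Y'}$ is $h(\ell^*-\overline{e^{Y'}})$. Hence $\sup_{t\le T}|\overline{Y'(t)}-\overline{Y(0)}|$ has expectation $O(T/\sqrt n)$.

Put
$$U_c=(Y_c-Y'_c)/h\in\mathbb Z,\qquad\Delta_c=e^{Y_c}-e^{Y'_c},\qquad V=\overline{U^2}.$$
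Since $\sum_cE_c=\sum_cL_c$, Lemma 8 and the last estimate give $\mathbb E\sup_{t\le\tau}|\overline U|\le d^{-2\kappa}$ for some constant $\kappa>0$. Let $\tau'$ be the earlier of $\tau$ and the first time at which $|\overline U|>d^{-\kappa}$ or $V>d$.

*A Lyapunov inequality.* Unmatched downward jumps occur at rate $|\Delta_c|$ and reduce $|U_c|$ by one. The intensity of $E_c$ is $(n\ell-\ell_c)/(n-1)$. Before $\tau'$ we have $|U_c|\le\sqrt{nd}$. The drift of $V$ is therefore
$$-\overline{(2|U|-1)|\Delta|}+|\ell-\ell^*|+2(\ell-\ell^*)\overline U+O(\ell\sqrt{d/n}).$$
The last two terms have expected integral $o(1)$. Moreover,
$$|\ell-\ell^*|\le|\overline\Delta|+|\ell-\overline{e^Y}|+|\overline{e^{Y'}}-\ell^*|,\tag{15}$$
and the last two terms here also have expected integral $o(1)$.

Define
$$J=\overline{(2|U|-1)|\Delta|}-|\overline\Delta|\ \ge\ 2\,\overline{|\Delta|\mathbf 1_{|U|\ge2}}+2\min(\overline{\Delta^+},\overline{\Delta^-}).$$
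Using (10), we obtain for all $t$
$$\mathbb EV(t\wedge\tau')+\mathbb E\int_0^{t\wedge\tau'}J\le\mathbb EV(0)+o(1)=O(\ln^2d).\tag{16}$$
In particular, $\tau'=\tau$ w.h.p.

*From $J$ to the loss rate.* Let $Q=\overline{e^{-Y'}+e^{2Y'}}$. Let $p$ be the smaller of the fractions of contents with $U_c>0$ and with $U_c<0$.

If $U_c\ne0$, then $|\Delta_c|\ge(1-\rho)e^{Y'_c}$. If $|U_c|=1$, then $|\Delta_c|\le e^{Y'_c}/\rho$. Three applications of Cauchy–Schwarz give
$$p\le C\sqrt{QJ},\qquad\overline{|U|}\le2\sqrt{Vp}+|\overline U|,\qquad\overline{|\Delta|}\le J+C\sqrt{Q\,\overline{|U|}}.$$

Write $\langle f\rangle=T^{-1}\mathbb E\int_0^{\tau'}f$. Stationarity gives $\langle Q\rangle=O(1)$. By (16), $\langle V\rangle=O(\ln^2d)$ and $\langle J\rangle=O(T^{-1}\ln^2d)$. Applying Cauchy–Schwarz again, and using $K>6$,
$$\langle\overline{|U|}\rangle=O\big((T^{-1}\ln^6d)^{1/4}\big)+o(1)\to0,\qquad\langle\overline{|\Delta|}\rangle\to0.$$
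By (15), $\langle|\ell-\ell^*|\rangle\to0$.

The number of episodes minus $n\int\ell$ is a martingale with variance $O(Mn)$. The other losses number $O(Mn/d)$ in expectation. So w.h.p. the number of losses by time $t$ is $n(\ell^*t+o(T))$, uniformly in $t\le\tau$. This stays below $Mn$, so $\tau=T$ w.h.p. by Lemma 6.

The episodes last $O(Mn)=o(1/\gamma^\circ)$ original time units in total, so restoring them does not affect the rate. The coupling of Lemma 6 gives $\gamma^{\rm ad}/\gamma^\circ=\ell^*+o(1)$ w.h.p. for the true process. With (14), this proves the estimate. The last assertion follows from Theorem 1(2). ∎

### D. Size of the Gain

Take $m/n=10$ and 200 equally large classes of contents, with Zipf popularities of exponent $0.8$. This is the popularity profile simulated in [1]. The table evaluates the limit in Theorem 2. It is not a simulation of a finite system.

| Load $\rho$ | 0.9 | 0.8 | 0.7 | 0.5 |
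|---|---|---|---|---|
| $\sigma^2$ | 0.34 | 1.37 | 3.09 | 8.59 |
| $\gamma^{\rm ad}/\gamma^\circ$ | 0.89 | 0.56 | 0.25 | 0.019 |

At any fixed load, a sufficiently dispersed popularity profile makes the ratio arbitrarily small. If each copy costs the data center as much as a loss, RANDOM still wins when $\sigma^2$ exceeds $h+2\ln2+2\delta$ by a constant. With equal popularities, only the oscillation cost $\rho^{-1/2}e^{\pm\delta}$ remains, which is about 5% at load 0.9.

## VI. Conclusion

In the regime (1), the mean-field formula gives the mean of a limiting log-normal law for the loss rate of a content. The spread of this law cannot be corrected by choosing the numbers of replicas before placing them at random. Reacting to losses does correct it, and we computed both the gain and the cost of the oscillations.

Our comparison does not cover placements designed with coordination between servers. Over the horizon of Theorem 2 the numbers of replicas equilibrate, but only a vanishing fraction of the replicas move. We expect the same formula to hold after the caches have been completely renewed, but have not proved it. Unbounded popularities and the other eviction rules of [1] also remain open.

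## References

[1] M. Leconte, M. Lelarge, and L. Massoulié, "Adaptive replication in distributed content delivery networks," arXiv:1401.1770, 2014.

[2] B. Tan and L. Massoulié, "Optimal content placement for peer-to-peer video-on-demand systems," in *Proc. IEEE INFOCOM*, 2011.

[3] M. Leconte, M. Lelarge, and L. Massoulié, "Bipartite graph structures for efficient balancing of heterogeneous loads," in *Proc. ACM SIGMETRICS*, 2012.

[4] A. Mukhopadhyay, N. Hegde, and M. Lelarge, "Optimal content replication and request matching in large caching systems," arXiv:1801.02889, 2018.

[5] D. Goldsztajn and A. Ferragut, "Geometric lower bounds for the steady-state occupancy of processing networks with limited connectivity," arXiv:2505.08974, 2025.

[6] W. Li, X. Niu, Y. Wei, and J. Xu, "Optimality of random regular graphs in sparse network designs," arXiv:2606.14995, 2026.

[7] S. Moharir, J. Ghaderi, S. Sanghavi, and S. Shakkottai, "Serving content with unknown demand: the high-dimensional regime," arXiv:1412.6463, 2014.

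[8] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," arXiv:1604.03175, 2016.

[9] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[10] M. Mézard and A. Montanari, *Information, Physics, and Computation*. Oxford University Press, 2009.

[11] B. D. McKay, "Asymptotics for 0-1 matrices with prescribed line sums," in *Enumeration and Design*. Academic Press, 1984, pp. 225–238.

[12] M. Balázs, "Microscopic shape of shocks in a domain growth model," *Journal of Statistical Physics*, vol. 105, pp. 511–524, 2001.
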